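# Decentralized Nonconvex Composite Federated Learning at the Speed of Flooding on Arbitrary Time-Varying Directed Networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** Decentralized Federated Learning (DFL) on a changing network is usually analyzed through mixing matrices. The resulting bounds can far exceed the time a message needs to cross the network, and on directed networks they can be exponential in the number $n$ of clients. We show that mixing is unnecessary. We introduce DYADIC, a deterministic protocol that adds $n$ integer vectors exactly, on any unknown sequence of directed graphs, in the time of logarithmically many floods. Its messages have $O((d+n)\log^2 n)$ bits in dimension $d$, and it contracts its error 2-adically. For stochastic nonconvex composite problems and flooding time $D$, it yields an $\epsilon$-stationary point in $O(D\log n/\epsilon+1/(nK\epsilon^2))$ rounds, with $K$ gradient queries per client and round. On every individual graph sequence, we prove that the number of floods is optimal up to a factor $O(\log n)$, even among algorithms that know the future graphs and send unbounded messages. With exact gradients and a common smoothness constant, this factor can be removed. Additive Gaussian link noise costs no additional rounds.

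**Index Terms:** Decentralized federated learning, nonconvex composite optimization, time-varying directed networks, network coding, lower bounds.

## I. Introduction

In Decentralized Federated Learning (DFL), clients fit a common model by exchanging messages with their neighbors. Regularized and constrained models lead to the problem

$$\min_{x\in\mathbb R^d}\ \phi(x)=f(x)+h(x),\qquad f=\frac1n\sum_{i=1}^n f_i. \tag{1}$$

Client $i$ can sample gradients of the smooth, possibly nonconvex loss $f_i$, and the regularizer $h$ is weakly convex. Zhou et al. [1] solve (1) with DEPOSITUM on a fixed undirected graph with noiseless links. They leave time-varying networks, directed networks, and link noise open.

These extensions raise a basic question: which property of a network determines the cost of learning on it? Information must travel between clients, so the flooding time is an obstacle. On a fixed graph, gradients can be added along a spanning tree at the speed of flooding. On an unpredictably changing digraph, a sender does not know who hears it. Partial sums then overlap, and adding them counts some gradients several times. Forwarding all gradients separately avoids this, but makes messages $n$ times longer. We show that overlap can be corrected at logarithmic cost.

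**Related Work.** On fixed networks, rates governed by the diameter or by bandwidth appear in [2], [3]. On time-varying networks with suitable gossip matrices, the known rates depend on the inverse spectral gap [4], [5]. They are nearly optimal in the worst case over networks with a given gap (see also [6]), but can be polynomially suboptimal on a given network. Push-sum handles time-varying digraphs when out-degrees are known [7], including for nonconvex composite problems [8]. Its worst-case bounds are exponential in $n$ [9].

In distributed computing, token forwarding [10] and network coding [11] deliver every input to every node. With vector-sized messages and bounded in-degrees, this takes $\Omega(n)$ rounds even when flooding is fast. Minimum sketches [12] run at the speed of flooding, but use order $\gamma^{-2}$ words per coordinate for relative error $\gamma$. We know of no earlier protocol that adds vectors exactly, in nearly the flooding time and with nearly vector-sized messages, on arbitrary graph sequences.

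Several ingredients are borrowed. Coefficient headers come from network coding [13], and correction by increasing divisibility recalls Dixon's $p$-adic lifting [14]. The outer method combines mini-batch proximal gradients [15], compressed gradient differences [16], and Kashin representations [17]. Our lower bound uses the chain functions and soft projection of [18], noise placed at the frontier of the chain [19], and the division of a chain among clients [20].

**Contributions.**

- We give a deterministic protocol for exact vector summation in logarithmically many floods. It uses no mixing weights, out-degrees, or connectivity bounds (Theorem 1).
- We determine the complexity of (1) on every graph sequence, up to a factor $O(\log n)$ in the number of floods (Theorems 2 and 3).
- We remove that factor for exact gradients and a common smoothness constant (Theorem 4). All upper bounds extend to noisy links (Corollary 2).

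**Notation.** We write $[n]=\{1,\dots,n\}$ with $n\ge2$, and $\mathbb Z_q$ for the integers modulo $q$. The $i$th unit vector is $\mathbf e_i$, and $\|\cdot\|$ is the Euclidean norm. The constants $c,C$ and those hidden in $O(\cdot)$ are absolute.

## II. Problem Formulation and Preliminaries

Time proceeds in rounds $r=1,2,\dots$, and *time* $s$ means the end of round $s$. In each round, every client makes up to $K\ge1$ adaptive gradient queries and then broadcasts one message. Client $j$ receives the message of client $i$ if $(i,j)$ is an edge of the digraph $\mathcal G_r$. Clients know $n$ and their own indices. They are not told the graphs.

**Definition 1 (Flood).** A *journey* from $i$ to $j$ in $(s,s']$ is a sequence $i=i_s,\dots,i_{s'}=j$ in which, for each $r$, either $i_{r-1}=i_r$ or $(i_{r-1},i_r)$ is an edge of $\mathcal G_r$. Let $\Phi(s)$ be the least $s'$ for which every ordered pair of clients has a journey in $(s,s']$. The interval $(s,\Phi(s)]$ is a *flood*, and $D=\sup_s(\Phi(s)-s)$ is the *flooding time*.

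The map $\Phi$ is nondecreasing and satisfies $\Phi(s)>s$. "Within $k$ floods" means by the $k$th iterate of $\Phi$.

The usual network assumptions bound $D$. If the union of the graphs over each block of $B$ rounds is strongly connected, then $D\le nB$. If the graphs support doubly stochastic matrices with $\|W_r-\frac1n\mathbf 1\mathbf 1^\top\|\le\lambda<1$, then $D\le1+\ln n/(1-\lambda)$. Indeed, a product of $k$ such matrices is entrywise positive once $\lambda^k<1/n$.

These bounds can be very loose. Two equal cliques joined by one moving edge have $D\le3$, while every symmetric mixing matrix on such a graph has $1-\lambda\le4/n$.

**Kashin Representations.** We use Kashin's theorem in the following form [17]. There is an absolute constant $C_0$ such that, for each $d$, some $U\in\mathbb R^{d\times2d}$ with $UU^\top=I$ admits a map $\mathcal K:\mathbb R^d\to\mathbb R^{2d}$ with

$$U\mathcal K(v)=v,\qquad \|\mathcal K(v)\|_\infty\le C_0\|v\|/\sqrt d. \tag{2}$$

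## III. Algorithm Development

**Assumption 1.** The function $f$ is $L$-smooth, and each $f_i$ is $\kappa L$-smooth for some $1\le\kappa\le n$. The function $h$ is proper, closed, and $\rho$-weakly convex with $\rho\le L$. The common initial point satisfies $\phi(x^0)-\inf\phi\le\Delta$.

The setting of [1] is $\kappa=1$, after absorbing the regularization weight into $h$ and enlarging $L$ if necessary.

**Assumption 2.** $\Phi(s)<\infty$ for every $s$. We allow $D=\infty$.

**Assumption 3.** A query of client $i$ at $x$ uses fresh randomness and returns a vector with mean $\nabla f_i(x)$ and variance at most $\sigma^2$.

We first describe the summation protocol. Let $q$ be the least power of two with $q\ge2n^2$, and let $H=\lceil\log_{4/3}(nq)\rceil$. A *packet* is a pair $(c,v)\in\mathbb Z_q^n\times\mathbb Z_q^p$, where $c_i$ records how often the contribution of client $i$ is counted in $v$. The packet *covers* $i$ if $c_i$ is odd. A list covers $i$ if one of its packets does. We use two operations.

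- $\mathrm{HALF}(P_1,\dots,P_k;w)$ takes weights $w_i\ge0$. Let $I_j$ be the set of indices whose last covering packet is $P_j$. Start from the zero packet. For $j=1,\dots,k$, add or skip $P_j$, whichever makes the running sum cover more weight in $I_j$. Return the sum.
- $\mathrm{COMPRESS}$ applies HALF repeatedly to a fixed list. It gives weight one to the indices that the list covers and its earlier outputs do not, and weight zero to the rest. When no such index remains, it returns its outputs.

The protocol runs in numbered *stages*. Each client stores a stage number, an announcement, and a buffer of packets.

> **Algorithm 1: One pass of DYADIC, with inputs $z_i\in\mathbb Z_q^p$**
>
> **Initialization:** Client 1 sets $S=0$, $\pi=\mathbf 1\in\mathbb Z_q^n$ and $w=\mathbf 1\in\mathbb R^n$. It opens a stage with announcement $\pi$.
>
> In every round, client $i$ does the following.
>
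> 1. Broadcast the stage number, announcement, and buffer.
> 2. On hearing of a later stage, adopt its number and announcement and empty the buffer.
> 3. Once per stage, as soon as $z_i$ is available, insert the packet $(\mathbf e_i,\pi_iz_i)$.
> 4. Insert all received packets of the current stage, and COMPRESS the buffer.
> 5. If $i=1$ and the buffer covers $[n]$, compute $(c,v)=\mathrm{HALF}(\text{buffer};w)$ and set
> $$S\leftarrow S+v,\qquad \pi_j\leftarrow(1-c_j)\pi_j\quad(j\in[n]).$$
> Halve $w_j$ whenever $c_j$ is odd. Empty the buffer and open the next stage with announcement $\pi$.
>
> **Output:** The value of $S$ after $H$ stages, which is attached to the next announcement.

For integer inputs, write each absolute value in base $n$, give the digits the sign of the entry, and run one pass per digit position. Digit sums lie in $(-n^2,n^2)$, so their residues determine them. One extra coordinate counts the clients that have further digits. The passes stop when this count is zero.

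For the optimization method, fix $\epsilon>0$ and set

$$\eta=\frac{\sqrt\epsilon}{50},\qquad \delta=\frac{\eta}{\sqrt d},\qquad T=\Big\lceil\frac{L\Delta}{\eta^2}\Big\rceil,\qquad m'=\max\Big\{1,\Big\lceil\frac{\sigma^2}{nK\eta^2}\Big\rceil\Big\}.$$

> **Algorithm 2: DYADIC with gradient tracking, for client $i$**
>
> **Initialization:** $y_i^{-1}=\bar y^{-1}=0$.
>
> For $t=0,\dots,T-1$:
>
> 1. Over $m'$ rounds, average $Km'$ stochastic gradients at $x^t$ to obtain $g_i^t$. Continue relaying messages meanwhile.
> 2. Round $\mathcal K(g_i^t-y_i^{t-1})/\delta$ to a nearest $z_i^t\in\mathbb Z^{2d}$. Set $y_i^t=y_i^{t-1}+\delta Uz_i^t$.
> 3. Obtain $\sum_jz_j^t$ from DYADIC. Set $\bar y^t=\bar y^{t-1}+\frac\delta nU\sum_jz_j^t$.
> 4. Set $x^{t+1}=\arg\min_x\{\langle\bar y^t,x\rangle+h(x)+2L\|x-x^t\|^2\}$.
>
> **Output:** A uniformly random $\hat x\in\{x^1,\dots,x^T\}$.

**Remark 1.** All clients compute the same iterates, so there is no consensus error. To select a common output, client 1 announces one bit per iteration, which replaces the stored output by $x^{t+1}$ with probability $1/(t+1)$. Client 1 needs no special position or extra bandwidth.

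**Remark 2.** Over the reals, the factor $1-c_j$ can be huge, since $c_j$ counts paths. Modulo a power of two, multiplication never reduces divisibility by two, and an odd $c_j$ contributes a further factor of two. Overcounting therefore never undoes progress.

## IV. Theoretical Analysis

**Definition 2 ($\epsilon$-Stationary Point).** A point $x$ is $\epsilon$-stationary if $\operatorname{dist}^2(0,\nabla f(x)+\partial h(x))\le\epsilon$.

As in [1], $\epsilon$ bounds a squared norm. The proximal-gradient mapping with stepsize $1/(4L)$ has norm at most $4/3$ times this distance. We write

$$N=\frac{L\Delta}{\epsilon},\qquad \Gamma=\log\Big(2+\max_i\frac{\|\nabla f_i(x^0)\|}{\sqrt\epsilon}\Big),$$

and assume $N\ge1$. The term $\Gamma$ is the one-time cost of sending the digits of the initial gradients.

**Definition 3 (Network Clock).** Let $m=\lfloor10^{-6}\sigma^2/(nK\epsilon)\rfloor$. The clock of a graph sequence is

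$$\tau_0=0,\qquad \tau_j=\Phi(\tau_{j-1}+m).$$

One tick thus consists of a sampling period followed by one flood.

The first lemma shows that a short buffer loses no client.

**Lemma 1.** *The output of HALF covers at least half of the weight covered by its input. COMPRESS returns at most $\lfloor\log_2n\rfloor+1$ packets, which cover the same indices as its input.*

**Theorem 1.** *Suppose that Assumption 2 holds, and let $z_i\in\mathbb Z^p$ satisfy $\|z_i\|_\infty\le Z$, where $Z$ need not be known. With DYADIC, every client learns $\sum_iz_i$ exactly within $O(\log(n(1+Z)))$ floods. Each message has $O((p+n)\log^2n)$ bits.*

The protocol is deterministic, so the graphs may be chosen by an adversary who sees all inputs and states. When $p\ge n$, the additive term $n$ is immaterial. In general it cannot be avoided, as the next proposition shows. Closely related obstructions appear in [21], [22].

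**Proposition 1.** *Suppose that a deterministic protocol with $\Lambda$-bit messages adds one bit per client in $R$ rounds on every fixed digraph with $D\le3$. Then $2\Lambda R+1\ge(n-2)/5$.*

We now turn to problem (1).

**Theorem 2.** *Suppose that Assumptions 1–3 hold. With probability at least $9/10$, Algorithm 2 gives all clients a common $\epsilon$-stationary point by time*

$$\tau_{\lceil C(N\log n+\Gamma)\rceil}.$$

*Messages have $O((d+n)\log^2n)$ bits, and each client makes $O(KN+N\sigma^2/(n\epsilon))$ queries.*

**Theorem 3.** *Fix any graph sequence satisfying Assumption 2 and any $R<\tau_{\lfloor cN\rfloor}$. There is a dimension $d$ with the following property. For every randomized algorithm, there is an instance satisfying Assumptions 1 and 3, with $h=0$, $\kappa=n$ and $\Gamma=O(1)$, on which, with probability at least $9/10$, no client outputs an $\epsilon$-stationary point after $R$ rounds. This holds even if the algorithm knows the whole sequence and sends messages of unlimited length.*

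Thus, on every graph sequence, the complexity lies between $\Omega(N)$ and $O(N\log n+\Gamma)$ ticks of its own clock. Theorem 3 lets a single client matter, which is why it takes $\kappa=n$. For $\kappa=1$, the bounds match in the worst case for each $n$ and $D$.

**Corollary 1.** *If $D<\infty$, the guarantee of Theorem 2 holds after*

$$O\Big(\frac{DL\Delta\log n}{\epsilon}+\frac{L\Delta\sigma^2}{nK\epsilon^2}+D\Gamma\Big) \tag{3}$$

*rounds. Conversely, let $1\le D<n$ and $N\ge C$. On some network with flooding time $D$, every algorithm needs*

$$\Omega\Big(\frac{DL\Delta}{\epsilon}+\frac{L\Delta\sigma^2}{nK\epsilon^2}\Big)$$

*rounds in the worst case, even for $\kappa=1$ and $h=0$.*

The stochastic term in (3) has linear speedup in $nK$ and contains no network factor. With exact gradients, the logarithm in the first term can be removed by combining DYADIC with the recursive estimator of [23].

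**Theorem 4.** *Suppose that Assumptions 1–3 hold with $\sigma=0$ and $\kappa=1$. A variant of Algorithm 2, with the same message bound, finds a common $\epsilon$-stationary point with probability at least $9/10$ within $O(N+\log n+\Gamma)$ floods. Hence, for $D<n$ and $N\ge C(\log n+\Gamma)$, the worst-case round complexity over networks with flooding time $D$ is $\Theta(DL\Delta/\epsilon)$.*

Since all messages are finite strings, classical channel coding handles link noise.

**Corollary 2.** *Suppose that clients transmit real symbols of power at most $P$, and each link adds independent centered Gaussian noise of variance at most $\nu^2$ to each symbol. Any $R$ rounds of the above protocols, with $\Lambda$-bit messages, can be reproduced with probability at least $1-\gamma$ in $R$ rounds, using*

$$\big\lceil8\max\{1,\nu^2/P\}\,\big(\Lambda+\ln(n^2R/\gamma)\big)\big\rceil$$

*symbols per message.*

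All proofs are in the appendices. Table I compares the cost of one accurate network average.

**Table I. Cost of averaging, ignoring logarithmic factors.**

| Method | Networks | Rounds | Words per message |
|---|---|---|---|
| Repeated gossip [5] | Time-varying, doubly stochastic | $1/(1-\lambda)$ | $d$ |
| Push-sum [7] | Time-varying directed, known out-degrees | $n^{O(nB)}$ | $d$ |
| Coded dissemination [11] | Connected in every round | $n$ | $d+n$ |
| Flooding all vectors | Arbitrary | $D$ | $nd$ |
| Sketches with error $\gamma$ [12] | Arbitrary | $D$ | $d/\gamma^2$ |
| **DYADIC** | **Arbitrary** | $D$ | $d+n$ |

## V. Conclusion

For models with at least as many parameters as clients, flooding governs the cost of decentralized nonconvex composite learning. Edge directions and unpredictable changes of topology add only logarithmic factors, and Gaussian link noise affects only the message length.

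Some questions remain open. We do not know whether the factor $\log n$ is needed with noisy gradients. For $\kappa=1$, our bounds match in the worst case over networks, but not on every sequence. The protocol also assumes synchronous rounds and a known set of clients.

## Appendix A: Proofs of Lemma 1 and Theorem 1

*Proof of Lemma 1.* The sets $I_j$ partition the covered indices. Adding and skipping $P_j$ give opposite parities at every index of $I_j$, so one choice covers at least half of the weight of $I_j$. Later packets are even on $I_j$ and leave these parities unchanged. Summing over $j$ proves the first claim.

Each call made by COMPRESS therefore at least halves the number of remaining indices, which starts at no more than $n$. A sum of packets cannot cover an index at which all of them are even. ∎

*Proof of Theorem 1.*

**Correctness.** Every packet of a stage is a sum of inserted packets of that stage, so it satisfies $v=\sum_ic_i\pi_iz_i$. Step 5 therefore preserves the identity

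$$S+\sum_i\pi_iz_i=\sum_iz_i\pmod q. \tag{4}$$

Write $w_i=2^{-k_i}$. Whenever $k_i$ increases, $\pi_i$ is multiplied by an even number. Thus $\pi_i$ is always a multiple of $2^{k_i}$ in $\mathbb Z_q$.

In step 5 the buffer covers $[n]$. By Lemma 1, indices carrying at least half of the total weight have their weights halved. After $H$ stages,

$$\sum_iw_i\le n(3/4)^H\le1/q.$$

Since $q$ is a power of two, it divides every $2^{k_i}$. Hence $\pi=0$, and (4) gives the required sum.

**Synchronization.** A buffer can cover $i$ only after client $i$ has inserted its packet in that stage. Every client therefore takes part in every stage, and the stage numbers of two clients differ by at most one. It suffices to transmit them modulo 3. Each client identifies the current pass by counting stages.

**Duration.** Suppose that a stage opens at time $s$. Its announcement spreads along all journeys, so every client has joined by time $\Phi(s)$. While the stage lasts, Lemma 1 shows that a buffer covers every index that it covered before or that a received buffer of this stage covers. Coverage of $i$ thus spreads along every journey from $i$. The stage therefore ends by time $\Phi(\Phi(s))$.

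The same argument applies if each client waits up to $m'$ rounds after joining before it inserts its packet. The stage then ends by time

$$\Phi(\Phi(s)+m'). \tag{5}$$

There are at most $1+\log_n(1+Z)$ passes, each with $H=O(\log n)$ stages. One more flood distributes the last result.

**Message length.** A message contains $O(\log n)$ packets and one announcement. Each has $O(n+p)$ entries of $O(\log n)$ bits. ∎

## Appendix B: Proof of Proposition 1

Take two clients $a,b$ with input zero, and $k=n-2$ sources. Clients $a$ and $b$ hear each other. Each source hears only $a$, and is heard by $a$, by $b$, or by both. Then $D\le3$.

For each source, give Alice its bit if $a$ hears it, and the symbol $*$ otherwise. Give Bob the corresponding information for $b$. The messages of a source depend only on its index, its bit, and the messages of $a$. Alice and Bob can therefore simulate the protocol by exchanging the messages of $a$ and $b$. They obtain the parity of the sum with $2\Lambda R+1$ bits, including the answer.

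For one source, index rows and columns by $0,1,*$. Enter $(-1)^{\text{bit}}$ at each possible pair and zero elsewhere:

$$E=\begin{pmatrix}1&0&1\\0&-1&-1\\1&-1&0\end{pmatrix}.$$

This symmetric matrix has eigenvalues $0,\pm\sqrt3$. The entries of $E^{\otimes k}$ in any rectangle thus sum to at most $3^k3^{k/2}$ in absolute value.

The transcripts partition the $6^k$ nonzero entries into rectangles, within each of which these entries have one sign. Hence $2^{2\Lambda R+1}\ge(2/\sqrt3)^k\ge2^{k/5}$. ∎

## Appendix C: Proofs of Theorems 2 and 4

*Proof of Theorem 2.*

**Accuracy.** Since the sums are exact, $\bar y^t=\frac1n\sum_iy_i^t$, and the iterates do not depend on the graphs. Define

$$u^t=x^{t+1}-x^t,\qquad e^t=\bar y^t-\nabla f(x^t),$$

$$X=\frac{L^2}{T}\sum_{t<T}\mathbb E\|u^t\|^2,\qquad Y=\frac1T\sum_{t<T}\mathbb E\|e^t\|^2.$$

Comparing $x^{t+1}$ with $x^t$ in step 4 gives $\langle\bar y^t,u^t\rangle+h(x^{t+1})+2L\|u^t\|^2\le h(x^t)$. Smoothness and Young's inequality then give

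$$\phi(x^{t+1})\le\phi(x^t)-L\|u^t\|^2+\frac{\|e^t\|^2}{2L}.$$

The optimality condition is $-\bar y^t-4Lu^t\in\partial h(x^{t+1})$. The distance in Definition 2 at $x^{t+1}$ is therefore at most $5L\|u^t\|+\|e^t\|$. Summing over $t$, we obtain

$$X\le\eta^2+\frac Y2,\qquad \mathbb E\operatorname{dist}^2(0,\partial\phi(\hat x))\le30X+6Y. \tag{6}$$

Rounding gives $\|y_i^t-g_i^t\|\le\delta\sqrt{2d}/2\le\eta$. The errors $\xi_i^t=g_i^t-\nabla f_i(x^t)$ are conditionally independent and centered, with $\mathbb E\|\xi_i^t\|^2\le n\eta^2$. Their average has second moment at most $\eta^2$. Thus

$$Y\le4\eta^2,\qquad X\le3\eta^2. \tag{7}$$

By (6), the expected squared distance is at most $114\eta^2<\epsilon/20$. So $\hat x$ is $\epsilon$-stationary with probability at least $19/20$.

**Number of stages.** Let $Z_t=\max_i\|z_i^t\|_\infty$. By (2),

$$Z_t\le1+\frac{C_0}{\eta}\max_i\|g_i^t-y_i^{t-1}\|.$$

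For $t\ge1$,

$$\|g_i^t-y_i^{t-1}\|\le\eta+\kappa L\|u^{t-1}\|+\|\xi_i^t\|+\|\xi_i^{t-1}\|.$$

Also $\mathbb E\max_i\|\xi_i^t\|\le(\sum_i\mathbb E\|\xi_i^t\|^2)^{1/2}\le n\eta$. With (7) and $\kappa\le n$, this gives

$$\frac1T\sum_{t=1}^{T-1}\mathbb EZ_t=O(n),\qquad \log(1+\mathbb EZ_0)=O(\log n+\Gamma).$$

Iteration $t$ uses $O(\log(n(1+Z_t)))$ stages. By Jensen's inequality, the expected total is $O(T\log n+\Gamma)$. By Markov's inequality, a bound of this order holds with probability at least $19/20$.

**Time.** On that event, (5) bounds the finishing time by a composition of $O(T\log n+\Gamma)$ copies of $\Phi$ and $T$ copies of $s\mapsto s+m'$, evaluated at zero.

The tick map $s\mapsto\Phi(s+m)$ is nondecreasing. It dominates both $\Phi$ and $s\mapsto s+m+1$. Since $m'=O(m+1)$, each map in the composition is dominated by $O(1)$ ticks. Finally, $T=O(N)$, and each client makes $TKm'$ queries. ∎

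*Proof of Theorem 4.* Let $\ell=\lceil\log_2n\rceil$. In step 4, use an estimate $v^t$ in place of $\bar y^t$, and put $e^t=v^t-\nabla f(x^t)$.

When $\ell$ divides $t$, execute steps 1–3 with the most recent tracking variables and set $v^t=\bar y^t$. Then $\|e^t\|\le\eta$.

At any other iteration, client 1 announces $b=\lceil2C_0^2\rceil\ell$ independent uniform client indices. For each occurrence of its index, client $i$ computes $\mathcal K(\nabla f_i(x^t)-\nabla f_i(x^{t-1}))$. It rounds this vector, independently and without bias, to a vector $\hat z\in\{\pm\zeta\}^{2d}$, where $\zeta=C_0L\|u^{t-1}\|/\sqrt d$. This is possible by (2), and every client knows $\zeta$.

The clients forward all $b$ sign vectors, together with an $n$-bit record of who has joined the stage. When client 1 has all the vectors and a full record, it attaches the vectors to its next announcement. This stage takes at most two floods and respects the message bound. All clients then set

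$$v^t=v^{t-1}+\frac1b\sum_{k=1}^bU\hat z_k.$$

Each $U\hat z_k$ has conditional mean $\nabla f(x^t)-\nabla f(x^{t-1})$ and squared norm at most $2C_0^2L^2\|u^{t-1}\|^2$. Therefore

$$\mathbb E\|e^t\|^2\le\mathbb E\|e^{t-1}\|^2+\frac{L^2}{\ell}\mathbb E\|u^{t-1}\|^2.$$

Summing within blocks of length $\ell$ gives $Y\le\eta^2+X$. Together with (6), this again yields (7), and hence the same accuracy.

At a positive multiple $t$ of $\ell$, the vector encoded in step 2 has norm at most $\eta+L\sum_{s=t-\ell}^{t-1}\|u^s\|$. By (7), the values $\mathbb EZ_t$ at these iterations sum to $O(T)$. Jensen's inequality bounds the expected cost of all exact sums by $O(\lceil T/\ell\rceil\log n+\Gamma)$ floods. The other iterations cost at most $2T$ floods.

Markov's inequality completes the upper bound. The lower bound is part of Corollary 1. ∎

## Appendix D: Proof of Theorem 3

We prove a more general statement. In this appendix, $0=\tau_0<\dots<\tau_J$ are any times with $\tau_j>s_j:=\tau_{j-1}+m$. We suppose that there are sets $A_j,B_j\subseteq[n]$, each of size at least $n/\kappa$, such that

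$$\text{no journey in }(s_j,\tau_j-1]\text{ leads from }A_j\text{ to }B_j. \tag{8}$$

We show that $R<\tau_J$ rounds do not suffice when $1\le J\le cN$. For the network clock, the minimality of $\Phi(s_j)$ gives (8) with singletons. This is the case $\kappa=n$ of Theorem 3.

### A. The instance

We may take $x^0=0$. Let $x=(x_1,\dots,x_{3J})$ with blocks $x_l\in\mathbb R^M$. Draw $u_1,\dots,u_{3J}$ independently and uniformly from $\{\pm M^{-1/2}\}^M$.

Fix a smooth nondecreasing function $\Psi$ with $\Psi=0$ on $(-\infty,1/4]$, $\Psi=1$ on $[1/2,\infty)$, and $\Psi'\le5$. Define

$$\theta_0=1,\qquad \theta_l=\frac{\langle u_l,x_l\rangle}{\sqrt{1+\|x_l\|^2}},\qquad \psi_l=-2\Psi(\theta_{l-1})(1+\theta_l).$$

We call $\psi_l$ a *term*. Its gradient vanishes when $\theta_{l-1}\le1/4$. Term $l$ is held by the set $V_l$, where $V_{3j-2}=[n]$, $V_{3j-1}=A_j$ and $V_{3j}=B_j$. Put

$$F_i=\frac12\|x\|^2+\sum_{l:\,i\in V_l}\frac n{|V_l|}\psi_l,\qquad F=\frac1n\sum_iF_i=\frac12\|x\|^2+\sum_l\psi_l.$$

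We have $|\theta_l|\le1$ and $\|\nabla\theta_l\|\le1$, and $\|\nabla^2\theta_l\|$ is bounded by an absolute constant. Each block occurs in at most two terms. Hence, for an absolute constant $L_0$, the function $F$ is $L_0$-smooth and each $F_i$ is $\kappa L_0$-smooth. Also $F(0)-\inf F\le12J$.

**Lemma 2.** *If $\theta_{3J}(x)\le1/4$, then $\|\nabla F(x)\|>1/8$.*

*Proof.* Let $l$ be the first index with $\theta_l<1/2$. Write $\theta=\theta_l$, $u=u_l$, $\omega=(1+\|x_l\|^2)^{-1/2}$ and $\chi=\omega x_l$. Block $l$ of the gradient is

$$g=\chi/\omega-a\omega(u-\theta\chi).$$

Here $a\ge2$, because $\Psi(\theta_{l-1})=1$ and term $l+1$, if present, contributes nonnegatively to $a$. Using $\|\chi\|^2=1-\omega^2$, we find

$$\langle g,u\rangle=\frac\theta\omega-a\omega(1-\theta^2),\qquad \big\langle g,(1-\theta^2)\chi-\omega^2\theta u\big\rangle=\frac{1-\theta^2-\omega^2}{\omega}.$$

Suppose that $\|g\|\le1/8$. The first identity excludes $\theta<-1/2$, so $|\theta|\le1/2$. The second gives $1-\theta^2-\omega^2\le1/4$, so $\omega^2\ge1/2$. The first now gives $\langle g,u\rangle\le-1/(2\sqrt2)$, a contradiction. ∎

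Set $\mu=8L_0\sqrt\epsilon/L$ and $f_i(x)=8\sqrt\epsilon\,\mu F_i(x/\mu)$. Then $f$ is $L$-smooth, each $f_i$ is $\kappa L$-smooth, and $\|\nabla f_i(0)\|=16\sqrt\epsilon$. The initial gap is at most $768L_0J\epsilon/L$, which is at most $\Delta$ for $c=1/(768L_0)$.

From now on, $\theta_l$ is evaluated at $x/\mu$. By Lemma 2, every $\epsilon$-stationary point has $\theta_{3J}>1/4$.

Let $k(x)=\max\{l\ge0:\theta_l>1/4\}$. The oracle returns $\nabla f_i(x)$ plus independent Gaussian noise of variance $\sigma^2/(2M)$ in each coordinate of blocks $k(x)$ and $k(x)+1$, omitting blocks that do not exist. This satisfies Assumption 3.

### B. Premature queries

Condition on the internal randomness of the algorithm. Regard each output as an unanswered query in round $R+1$. Order all queries by round, then by client, then by step. There are at most $Q=nK(R+1)$ of them.

A *site* is a pair $(i,r)$ of a client and a round. Define

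$$\mathcal P_{3j-2}=\{(i,r):r>s_j\},\qquad \mathcal P_{3j}=\{(i,r):r>\tau_j\},$$

$$\mathcal P_{3j-1}=\{(i,r):r>s_j\text{ and a journey in }(s_j,r-1]\text{ leads from }A_j\text{ to }i\}.$$

These sets have two properties.

- **(a)** An answer received at a site in $\mathcal P_l$ cannot influence a site outside $\mathcal P_l$.
- **(b)** If $l\in\{3j-1,3j\}$, $i\in V_l$ and $(i,r)\in\mathcal P_{l-1}$, then $(i,r)\in\mathcal P_l$.

Property (a) follows by concatenating journeys. Property (b) follows from the constant journey when $l=3j-1$, and from (8) when $l=3j$.

A query is *premature for $l$* if it has $\theta_l>1/4$ and is made outside $\mathcal P_l$. Let $E_l$ be the event that some query is premature and the first such query is premature for $l$.

Fix $l$, and consider a *null run* in which the oracle uses zero in place of $u_l$. Its queries are independent of $u_l$. By Hoeffding's inequality,

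$$\Pr(\text{some null query has }\theta_l>1/4\text{ for the true }u_l)\le Qe^{-M/32}. \tag{9}$$

At a query outside $\mathcal P_l$ that is not premature, we have $\theta_l\le1/4$. Replacing $u_l$ by zero then changes neither $k(x)$ nor the zero gradient of term $l+1$. Only term $l$ can distinguish the two oracles there.

**Case $l\in\{3j-1,3j\}$.** At such a query, (b) shows that either the client does not hold term $l$, or the site is outside $\mathcal P_{l-1}$ and so $\theta_{l-1}\le1/4$. The two oracles therefore agree.

Couple the runs by using the same Gaussian variables. By (a) and induction, they make the same queries outside $\mathcal P_l$, up to and including the first premature query of the true run. Hence (9) gives $\Pr(E_l)\le Qe^{-M/32}$.

**Case $l=3j-2$.** Stop each run at its first premature query, judged with the true vectors, or after round $s_j$, whichever comes first. The stopped record and the vectors determine whether $E_l$ occurs.

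Every answered query has $\theta_{l'}\le1/4$ for all $l'\ge l$. The oracles can differ only if $\theta_{l-1}>1/4$, which requires a round in $(\tau_{j-1},s_j]$. There are at most $nKm$ such queries.

At each of them, $k(x)=l-1$. Both oracles then add the same Gaussian law on blocks $l-1$ and $l$, and their means differ only on these blocks. Term $l$ has weight one, so the squared distance between the means is at most

$$64\epsilon\,(10^2+2^2)=6656\,\epsilon.$$

For Gaussians with covariance $\varsigma^2I$ and mean difference $b$, the likelihood ratio has second moment $\exp(\|b\|^2/\varsigma^2)$. By successive conditioning, the likelihood ratio of the stopped records has second moment, under the null law, at most

$$\exp\big(13312\,nKm\,\epsilon M/\sigma^2\big)\le e^{M/64}.$$

If $m=0$, the ratio is simply one. The Cauchy–Schwarz inequality and (9) give $\Pr(E_l)\le\sqrt Q\,e^{-M/128}$.

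### C. Completion of the proof

Choose $M$ so large that $\sum_l\Pr(E_l)\le1/10$. This choice does not depend on the algorithm.

Since $R+1\le\tau_J$, the outputs are made outside $\mathcal P_{3J}$. With probability at least $9/10$, they all have $\theta_{3J}\le1/4$, so none is $\epsilon$-stationary. Averaging over the internal randomness and then over the vectors $u_l$ yields a fixed instance with this property. ∎

## Appendix E: Proofs of Corollaries 1 and 2

*Proof of Corollary 1.* In the proof of Theorem 2, each flood takes at most $D$ rounds and sampling takes $Tm'$ rounds in total. This gives (3).

For the lower bound, divide the clients into $D+1$ layers whose sizes differ by at most one. Join all clients in equal or consecutive layers. This fixed graph has flooding time $D$.

Let $A_j$ and $B_j$ consist of the first and the last $\lceil(D+1)/4\rceil$ layers, respectively. Both sets have at least $n/8$ clients, and their distance is at least $D/2$. Thus (8) holds with $\tau_j=j(m+\lceil D/2\rceil)$.

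Apply the construction of Appendix D with $\kappa=8$ and with $L/8$ in place of $L$. Every $f_i$ is then $L$-smooth, and $\Omega(N(m+D))$ rounds are necessary. Finally, $m+D=\Omega(D+\sigma^2/(nK\epsilon))$. ∎

*Proof of Corollary 2.* Let $\ell$ be the stated number of symbols. By Hoeffding's inequality, a Hamming ball of radius $\ell/4$ contains at most a fraction $e^{-\ell/8}$ of $\{\pm\sqrt P\}^\ell$. Greedy selection therefore gives at least $e^{\ell/8}\ge2^\Lambda$ codewords with pairwise squared Euclidean distances at least $P\ell$.

Nearest-codeword decoding fails on one link with probability at most $2^\Lambda\exp(-P\ell/(8\nu^2))\le\gamma/(n^2R)$. A union bound over links and rounds completes the proof. ∎
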